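# Nearly Work-Efficient Parallel Execution of Ground Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized PRAM execution scheme for ground Constraint Handling Rules (CHR) programs whose guards and terms take constant time. Fix any such program and a join plan for it. With high probability, the work of the scheme is within a polylogarithmic factor of what sequential lazy matching spends on the execution that the scheme produces. Its span is within a polylogarithmic factor of the dependency depth of that execution. The exponent of the logarithm grows with the number of heads per rule. Both bounds include partner search, failed guards and conflict resolution, and neither needs confluence. Consequently, if all sequential goal-based executions cost at most $W$ and have depth at most $D$, then $p$ processors need time $\tilde O(W/p+D+1)$. The freedom to choose the execution matters: under the refined semantics, or with rule priorities, execution is P-hard already at constant depth.

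## 1 Introduction

A CHR program rewrites a multiset of constraints with guarded, multi-headed rules (Frühwirth 1998). Rule applications that do not compete for a constraint may happen at the same time, so CHR has long been regarded as a language whose programs should run in parallel without modification.

Lam and Sulzmann (2011) set out to turn this into efficient execution. Their concurrent semantics keeps the lazy matching of sequential systems: a goal searches for partners only until it finds a match. They prove that the semantics is sound and fires rules exhaustively. The evidence for efficiency is experimental (Sulzmann and Lam 2008). To our knowledge, the later literature also contains no theorem that bounds both the work and the parallel time of arbitrary CHR programs in terms of lazy sequential execution.

The difficulty is that laziness seems to depend on being sequential. A sequential matcher saves work because each firing deletes constraints before the next search looks at them. Simultaneous searches lose this information, and a single firing can make all of them useless. Listing all matches and then selecting compatible ones is parallel, but with $k$ heads it can take $n^k$ operations where lazy matching takes $O(n)$.

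We show that laziness and parallelism can be had together. Our results concern ground programs with constant-time guards and terms.

- We give a parallel scheme that works with any choice of indexes, join order and early guard tests. It always produces a sequential goal-based execution.
- We prove that, with high probability, its work and span match the sequential cost and the depth of that execution up to polylogarithmic factors (Theorem 1). We derive bounds in terms of worst-case and average sequential search cost (Corollary 1 and Theorem 2).
- We show that CHR programs can simulate EREW PRAM algorithms with linear cost and a logarithmic loss in depth (Proposition 1).
- Lam and Sulzmann leave open the parallel execution of the refined semantics and of rule priorities. We show that Theorem 1 extends to neither, unless all of P has fast randomized parallel algorithms (Proposition 2).

Section 2 explains the obstacles and the idea. Section 3 defines the sequential cost model. Section 4 presents the scheme and the results. Section 5 discusses related work and Section 6 concludes. All proofs are in Section 7.

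## 2 Overview

### 2.1 Three Obstacles

**Many matches, few firings.** Consider a communication channel:

$$\mathit{Get}(x),\ \mathit{Put}(y)\iff \mathit{Got}(x,y).$$

With $n$ constraints of each kind there are $n^2$ matches, but only $n$ firings. Lazy execution costs $O(n)$, so the parallel scheme cannot afford to list the matches.

**Searches that make each other useless.** Consider

$$\mathit{Job}(x),\ \mathit{Lock},\ \mathit{Key}(y)\iff \mathit{fits}(x,y)\mid \mathit{Done}(x,y).$$

The store holds $n$ keys, and $n$ jobs arrive. Each job fits one key of its own, and no index helps with $\mathit{fits}$. A job looks up a lock and then scans the keys.

If there is one lock, sequential execution costs $O(n)$: the first job takes the lock and the others fail at once. Running all the searches to completion in parallel costs $\Theta(n^2)$. If there are $n$ locks, all the searches are needed and must overlap in time. Moreover, each scan must itself be parallel.

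**One goal, many firings.** Consider

$$\mathit{Clear}\ \backslash\ \mathit{Item}(y)\iff \mathit{True}.$$

If $\mathit{Clear}$ arrives after $n$ items have become inactive, a single goal has to fire $n$ times. One thread per goal then needs linear time.

In all three examples no firing uses the result of another. We therefore want polylogarithmic parallel time.

### 2.2 Speculation Paid for by Useful Work

We execute goals generation by generation. While one generation is active, rule bodies are set aside, so the store only shrinks.

A generation is processed in rounds. Each round launches many random searches, called probes, on a snapshot of the store. It gives equal effort to searches of length $1,2,4,\dots$, and the effort is proportional to the sequential cost incurred so far in this generation. Every round is therefore affordable, even if almost all its probes are wasted.

The main task is to bound the number of rounds. Suppose that most of the possible searches are still largely intact after a round. Then they were intact throughout the round, so a good part of the effort was useful in expectation, and the budget grows. Otherwise the round has damaged most of the possible searches. We show that a shrinking store can do this only polylogarithmically often.

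## 3 Constraint Handling Rules and Their Cost

### 3.1 Programs and Machines

A rule has the form $H_P\,\backslash\,H_S\iff \mathit{guard}\mid \mathit{body}$, with propagated heads $H_P$ and simplified heads $H_S$. Either part may be empty. We fix a program whose rules have between $1$ and $k$ heads.

The program is *ground*: initial goals contain no variables, and a body consists of CHR constraints computed from the matched heads. A constraint occupies $O(1)$ machine words. Matching a head, testing a guard and building a body take constant time.

Stored constraints carry unique identifiers. A *rule instance* is a rule together with a sequence of distinct constraints that match its heads and satisfy its guard. It is *applicable* if these constraints are stored and it has not fired before. The last condition is the usual propagation history. Firing deletes the constraints that match $H_S$ and adds the body to the goals.

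For ground programs, the sequential goal-based semantics of Lam and Sulzmann has four transitions. (Activate) numbers a goal and stores it. (Simplify) and (Propagate) fire an applicable instance that contains an active goal. (Drop) retires an active goal that lies in no applicable instance. Any goal may be chosen at any time.

**Definition 3.1 (Depth).** Initial goals have depth $0$. The depth of a firing is one more than the largest depth of its heads, and its body constraints have the depth of the firing. The depth of a derivation is the largest depth that occurs in it.

We use the CREW PRAM, in which a processor can also draw a uniform integer from a given range. *Work* is the number of operations and *span* is the parallel time. Constants in $O(\cdot)$ may depend on the program and its plan, and $\tilde O$ also hides polylogarithmic factors. We use two standard facts.

- Sorting and prefix sums on $m$ items take $O(m\log m)$ work and $O(\log^2 m)$ span (JáJá 1992).
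- A balanced search tree with at most $n$ keys, augmented with subtree sizes, supports rank and selection queries in time $O(\log n)$. A batch of $m$ insertions or deletions takes $O(m\log n)$ work and $O(\log^2 n)$ span (Blelloch et al. 2016).

### 3.2 Sequential Lazy Matching

An *occurrence* is a head position in a rule. Compilers implement each occurrence by nested loops over indexes. An *index* orders the stored constraints of a predicate by a key that is computable in constant time.

**Definition 3.2 (Join plan).** A join plan has a fixed set of indexes. For each occurrence $o$, it orders the other heads of the rule. A *partial match* $(g,o,u_1,\dots,u_j)$ assigns the constraint $g$ to $o$ and the constraints $u_1,\dots,u_j$ to the next $j$ heads.

The plan applies a constant-time test to each partial match. A complete one passes exactly if it is a rule instance. For an incomplete one that passes, the plan computes in constant time an index and an interval of keys. The stored constraints in this interval form its *bucket*. Tests and intervals depend only on the partial match. They must not exclude any rule instance that extends it.

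Lookups by key, range lookups and full scans are all covered by this definition.

We consider executions that proceed in *phases*. A phase activates all pending goals and works until none of them is active. Bodies produced in the meantime remain pending for the next phase.

**Definition 3.3 (Search tree).** The search tree $T$ of a phase is determined by the store just after activation. The children of the root are the new goals. The children of a goal $g$ are the pairs $(g,o)$, for the occurrences $o$ of its predicate. The children of an incomplete partial match that passes its test are its extensions by the members of its bucket. All other nodes are leaves.

A *state* of the phase records the store, the pending goals, the fired instances, and a set of *closed* nodes, which is initially empty. A node is *present* if it is not closed and all its constraints are stored. A goal is *active* if it is present. A *match* is a present leaf that represents an applicable instance.

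The tree is never built explicitly.

**Definition 3.4 (Step).** A *seed* $\omega$ orders the children of the root and of every partial match in $T$. Occurrences keep their textual order.

In a state $\sigma$ with an active goal, the *step with seed* $\omega$ takes the first active goal $g$. It enters the present nodes of the subtree of $g$ in preorder, up to and including the first match. Let $P_\sigma(\omega)$ be the set of nodes entered.

If a match is found, it is the *outcome* $\mathit{out}_\sigma(\omega)$, and its instance fires. Otherwise the outcome is $g$. In both cases the step closes every entered node that is not a proper ancestor of the outcome. The step costs $|P_\sigma(\omega)|$.

**Definition 3.5 (Run).** A *run* starts with an empty store and executes phases, by steps with arbitrary seeds, as long as goals are pending. Its *cost* is the number of activations plus the cost of its steps.

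Thus cost counts loop iterations, including those that end in a failed guard. Closing ensures that a dead end is paid for only once.

For a given phase, let $n$ be the size of the store after activation, let $M$ be the number of nodes of $T$, and put $\nu=\log_2(2n)$. Then $M=O(n^k)$ and $\log M=O(\nu)$.

**Lemma 1 (Correspondence of Runs).**

1. In every state, the ancestors of a present node are present. The matches below a goal of the phase represent exactly the applicable instances that contain it.
2. A run is a derivation of the sequential goal-based semantics. At the end of each phase, no instance is applicable.
3. A phase has at most $M$ steps and costs at most $(k+2)M$.
4. The first $m$ phases of a run have depth at least $m-1$.

By part 1, closing can only save work. A matcher that restarts its loops at every step, with the same goal and orders, finds the same outcome and enters at least the same nodes.

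An outcome obtained in $\sigma$ is *valid* in a later state of the phase if it is still a match or, in the case of a goal, still active.

**Lemma 2 (Stability of Searches).** Let $\sigma'$ be a later state than $\sigma$ in the same phase. If $\mathit{out}_\sigma(\omega)$ is valid in $\sigma'$, then $\mathit{out}_{\sigma'}(\omega)=\mathit{out}_\sigma(\omega)$, and $P_{\sigma'}(\omega)$ consists of the nodes of $P_\sigma(\omega)$ that are present in $\sigma'$. An outcome that has become invalid stays invalid.

## 4 Parallel Lazy Execution

The scheme starts a phase by inserting the pending goals into the indexes in one batch. It then repeats the following round until no goal is active.

> **Round.** Let $\sigma$ be the current state, called the *snapshot*. Let $C$ be the cost of the phase so far, including its activations.
>
> **(Budget)** Let $B=2^b$ be the least power of two with $B\ge C$.
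>
> **(Probe)** For $j=0,\dots,b+1$, draw a *block* of $2^j$ independent, uniformly random seeds, called *probes*. Block $0$ has the cap $\beta_0=\infty$. Block $j\ge1$ has the cap $\beta_j=2B/2^j$. A probe $\omega$ of block $j$ *finishes* if $|P_\sigma(\omega)|\le\beta_j$.
>
> **(Commit)** Take the probes in order, starting with block $0$. *Accept* a probe $\omega$ if it finished and $\mathit{out}_\sigma(\omega)$ is valid in the current state. If so, make the step with seed $\omega$ in the current state.

The first probe is always accepted, so every phase ends. By construction the accepted steps form a run. (Commit) is stated as a sequential loop, but we will compute its result in parallel. Seeds are sampled only as far as the searches look at them.

### 4.1 Discussion

**What is charged.** An accepted probe raises $C$ only by the cost of its step in the current state. This excludes nodes that earlier steps have deleted or closed. Rejected probes add nothing. Speculation therefore does not inflate the cost against which it is measured.

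**What is chosen.** The scheme decides the order of goals and buckets, as the goal-based semantics permits. Its run can cost more or less than the execution of one particular sequential strategy. Corollary 1 and Theorem 2 give bounds that do not refer to the run that happens to be chosen.

**What carries over.** Indexing, join ordering and early guard scheduling are part of the plan. Whatever they save in the cost of runs is saved in the parallel work bound as well.

### 4.2 Complexity Results

Fix a phase and a number $\lambda>0$.

**Definition 4.1 (Turbulent and calm rounds).** A round from $\sigma$ to $\sigma'$ *disturbs* a seed $\omega$ if $\mathit{out}_\sigma(\omega)$ is invalid in $\sigma'$, or if it is valid and $|P_{\sigma'}(\omega)|<|P_\sigma(\omega)|/2$. A round is *turbulent* if it disturbs more than half of all seeds. Otherwise it is *calm*.

This definition refers to all seeds, whether drawn or not. The scheme never evaluates it.

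**Lemma 3 (Turbulent Rounds).** Every execution of the phase has $O(\nu^{k+1})$ turbulent rounds.

The reason is that, under a fixed seed, a branch is selected only if it outlives all branches before it. A random order has few such branches.

**Lemma 4 (Calm Rounds).** With probability at least $1-e^{-\lambda}$, the phase has $O(\nu^2+\lambda)$ calm rounds.

To parallelize (Commit), we describe conflicts by resources.

- A match *needs* its constraints and its rule instance. It *consumes* its simplified constraints and its rule instance.
- A goal outcome $g$ needs the constraint $g$ and a token belonging to $g$. It consumes the token.

An outcome *spoils* another if it consumes something that the other needs. A goal is closed only by a step that has this goal as its outcome. Together with Lemma 1(1), this shows that an outcome of the snapshot remains valid exactly as long as no accepted outcome spoils it.

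A probe is *live* if it finished and its outcome is valid when (Commit) reaches its block. A *chain* is a subsequence of the live probes of one block in which each outcome spoils the next.

**Lemma 5 (Short Chains).** With probability at least $1-e^{-\lambda}$, every chain in the phase has length $O(\nu+\lambda)$.

**Lemma 6 (Execution of a Round).** There is an absolute constant $\kappa'$ with the following property. Suppose that the chains of a round have length at most $h$, and that the phase has cost $C'$ after the round. Then the round takes $O(C'h\nu^{\kappa'})$ work and $O(h\nu^{\kappa'})$ span.

These lemmas give the main result.

**Theorem 1 (Work and Span).** There is an absolute constant $\kappa$ such that the following holds for every ground program as in Section 3.1, every join plan, every initial goal multiset and every $0<\delta<1$. The scheme always executes a run. With probability at least $1-\delta$, every initial segment $\rho$ of this run that consists of finitely many whole phases is computed with

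$$\text{work } O\big(\mathit{cost}(\rho)\,L^{k+\kappa}\big)\quad\text{and}\quad\text{span } O\big((\mathit{depth}(\rho)+1)\,L^{k+\kappa}\big),$$

where $L=\log_2(2\,\mathit{cost}(\rho)/\delta)$. If the run terminates, this includes the whole run, and its last store is final.

**Corollary 1 (Parallel Time).** Suppose that every sequential goal-based derivation from the given goals has depth at most $D$ and costs at most $W$ under the plan, whatever the order within buckets. Then, with probability at least $1-\delta$, the scheme reaches a final store on $p$ processors in time

$$O\big((W/p+D+1)\,\log^{k+O(1)}(2W/\delta)\big).$$

It is enough that the hypothesis holds for runs.

For the channel of Section 2, this gives $\tilde O(n)$ work and polylogarithmic span. The same holds for its analogue with $k$ heads, which has $n^k$ matches.

Worst-case bucket orders can be pessimistic. The scheme also benefits when searches are short on average.

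**Theorem 2 (Average Search Cost).** Suppose that every run from the given goals has at most $F$ activations and steps in total. Suppose also that, in every state of these runs, a step with a uniformly random seed has expected cost at most $\ell$. Then the run of the scheme has expected cost $O(\ell F\log^{k+2}F)$, and the expected work is $O(\ell F\log^{2k+O(1)}F)$.

For example, apply $\mathit{Min}(x)\,\backslash\,\mathit{Min}(y)\iff x<y\mid\mathit{True}$ to $n$ distinct numbers, using full scans. Some runs cost $\Theta(n^2)$. However, while $m\ge2$ numbers remain, all of them are active. The number of rank $r$ has $m-r$ matches at one occurrence and $r-1$ at the other. Its search has expected cost at most

$$3+\frac{m+1}{m-r+1}+\frac{m+1}{r}.$$

Averaging over $r$ gives $\ell=O(\log n)$, so the expected work is $\tilde O(n)$.

### 4.3 Limits

Sneyers et al. (2009) showed that CHR can express sequential algorithms without loss of efficiency. A parallel counterpart holds for our measures. Consider deterministic synchronous EREW PRAM programs in which each processor accesses one cell per step and all processors halt together. Idle and halted processors address private cells.

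**Proposition 1 (Simulation of PRAMs).** For each such PRAM program there are a ground CHR program with at most three heads per rule and a join plan with the following property. A computation with $p\ge2$ processors, $t$ steps and $m$ memory cells is simulated by every run, with cost $O(pt+m)$ and depth $O(t\log p)$.

Translating such an algorithm into CHR and applying Theorem 1 thus loses only polylogarithmic factors when $m=O(pt)$. A general polynomial improvement of the span bound would be an equally general speed-up of PRAM algorithms.

The situation changes under the refined semantics (Duck et al. 2004) and the priority semantics (De Koninck et al. 2007).

**Proposition 2 (Prescribed Strategies).** It is P-hard to decide whether a given constraint is in the final store

1. under the refined semantics, for a fixed one-rule ground program whose derivations have depth at most $1$;
2. under the priority semantics, for a fixed ground program with three static priorities whose derivations have depth at most $4$.

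In both cases the derivations used have polynomial cost, and the answer does not depend on the choices that the semantics leaves open.

Hence Theorem 1 has no analogue for either semantics, unless every problem in P has a randomized algorithm with polynomial work and polylogarithmic span.

## 5 Related Work

### 5.1 Complexity of Rule Programs

Meta-complexity theorems bound the sequential running time of rule programs. Frühwirth (2002) and Sneyers et al. (2009) use derivation length and the cost of finding partners. Ganzinger and McAllester (2002) and De Koninck (2009) count partial matches. Theorem 1 is a parallel theorem of this kind. It charges only for the partial matches that a lazy execution actually enters.

Its form follows Brent (1974) and the provably efficient implementation of NESL by Blelloch and Greiner (1996). There the computation graph is determined by the program. In CHR it has to be found by searches that compete with each other. Baudon et al. (2022) bound the number of parallel steps in term rewriting, where there is no search for partners.

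### 5.2 Parallel CHR and Production Systems

The closest work is that of Lam and Sulzmann (2011). We use their sequential semantics and their requirement that goals be stored on activation. They also weigh eager matching (Forgy 1982) against lazy matching (Miranker et al. 1990) for parallel execution, and argue informally for the latter. Theorem 1 supports this choice. Our scheme differs from theirs in being synchronous and in letting many searches serve one goal.

Frühwirth (2018) surveys the later semantics and implementations, with their correctness theorems and measured speed-ups. The massively parallel set-based semantics described there runs some programs in constant time, but is sound only under an additional condition.

### 5.3 Parallel Algorithms

Given an explicit list of simplification instances, selecting a maximal compatible set is maximal matching in a hypergraph. This has efficient parallel algorithms, both static (Luby 1986; Reinstädtler et al. 2026) and dynamic (Ghaffari and Trygub 2024; Blelloch and Brady 2025). Their work is at least the number of instances supplied. Haeupler et al. (2023) avoid enumeration for short disjoint paths by counting paths. Such counts are not available for arbitrary guards. Karp and Zhang (1993) parallelize backtrack search in a fixed tree, whereas our searches delete parts of each other's trees.

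We borrow three ideas. Equal effort for geometrically spaced cutoffs comes from Luby et al. (1993). Lemma 5 adapts the degree-reduction and path-counting argument of Blelloch et al. (2012) to asymmetric conflicts. Lemma 3 uses the classical count of records in a random permutation. The budget rule and the division into calm and turbulent rounds are, to our knowledge, new.

## 6 Conclusion

For ground CHR with constant-time guards and terms, the only inherently sequential part of an execution is its chain of data dependencies, provided that the implementation may choose the execution. Partner search and conflict resolution can be parallelized with polylogarithmic overhead over lazy matching.

The result is asymptotic, and we have not tried to make the overhead small. We do not know whether its exponent can be made independent of the number of heads, or whether randomness and global rounds can be avoided. Equations on logical variables are not covered. Their solver would need separate accounting, since unification is P-complete (Dwork et al. 1984).

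## 7 Proofs

### 7.1 Sequential Runs

**Proof of Lemma 1 (Correspondence of Runs).**

(1) After activation, nothing is added to the store during the phase. An instance that is applicable in some state was therefore applicable in all earlier states of the phase.

We show by induction that ancestors of present nodes are present, and that every leaf representing an applicable instance is present. Both hold initially. Deleting a constraint removes whole subtrees and makes their instances inapplicable. A step closes a node $v$ in only two situations. Either $v$ is the leaf that fires, or the whole present subtree of $v$ has been entered without meeting a match, and that subtree is closed with it. Both claims are preserved. By Definition 3.2, an applicable instance that contains a goal $g$ has a leaf below $g$. This proves (1).

(2) By (1), a step that finds a match is a (Simplify) or (Propagate) transition, and any other step is a (Drop). A goal that is deleted as a partner of another goal can be dropped immediately, without search.

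At the end of a phase no goal is present. By (1), no applicable instance contains a goal of the phase. An applicable instance without such a goal would have been applicable at the end of the previous phase. This is excluded by induction, starting from the empty store.

(3) Each step closes at least one node and leaves at most $k$ entered nodes unclosed. So there are at most $M$ steps, of total cost at most $(k+1)M$. There are at most $M$ activations.

(4) By induction, the goals of phase $i$ have depth $i-1$, and all other stored constraints have smaller depth. Every firing of that phase uses one of its goals, and so has depth $i$. ∎

**Proof of Lemma 2 (Stability of Searches).** During a phase, the sets of present nodes and of matches only shrink. This gives the last claim.

Let $g$ be the goal selected in $\sigma$, and suppose that the outcome is valid in $\sigma'$. Then $g$ is still active, and it is still the first active goal. If the outcome is a match, no match precedes it below $g$ in $\sigma$, so none does in $\sigma'$. If the outcome is $g$, there is no match below $g$ in either state. Hence the search stops at the same point, and it enters those of the same nodes that are still present. ∎

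### 7.2 The Number of Rounds

**Proof of Lemma 3 (Turbulent Rounds).** Fix an execution of the phase, and let $\sigma_0,\dots,\sigma_R$ be the states at the round boundaries. The only randomness in this proof is an auxiliary uniform seed $\omega$.

For a goal $g$, let $\tau(g)$ be the last $t$ such that $g$ is active in $\sigma_t$. For a partial match $v$, let $\tau(v)$ be the last $t$ such that the subtree of $v$ contains a match in $\sigma_t$, or $-1$ if there is no such $t$.

Call a node $v$ a *record* if $\tau(v)>\tau(w)$ for every sibling $w$ that precedes it under $\omega$. By convention, all nodes $(g,o)$ are records.

Every non-root node $v$ on the path to $\mathit{out}_{\sigma_t}(\omega)$ is a record. Indeed, $\tau(v)\ge t$. A preceding sibling $w$ is an inactive goal, or has no match in its subtree in $\sigma_t$. This remains so afterwards, and thus $\tau(w)<t$.

Among randomly ordered siblings, the $i$-th is a record with probability at most $1/i$. The expected number of records among them is therefore at most $H=1+\ln M$. Orders at different nodes are independent. A path from the root passes through at most $k$ randomly ordered levels and one level of constant degree. By induction on the level, the expected number of nodes whose whole path consists of records is $O(H^k)$. This bounds the expected number of distinct outcomes $\mathit{out}_{\sigma_t}(\omega)$ for $0\le t<R$.

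By Lemma 2, the times at which a given node is the outcome form an interval, and $P_{\sigma_t}(\omega)$ only shrinks during this interval. Among the rounds that start in the interval, at most $\log_2M$ halve this set while keeping the outcome valid, and at most one invalidates the outcome.

So the expected number of rounds that disturb $\omega$ is $O(H^k\log M)=O(\nu^{k+1})$. Each turbulent round contributes more than $1/2$ to this expectation. ∎

**Proof of Lemma 4 (Calm Rounds).** Number all probes of the phase in the order of (Commit). If probe $i$ is accepted in a round with budget $B$ and its step costs $s$, put $Z_i=\min(1,s/B)$. Otherwise put $Z_i=0$.

The earlier seeds determine the snapshot, the budget and the cap of probe $i$, and the state in which it is considered. Given these seeds, let $z_i(\omega)$ be the value that $Z_i$ takes if probe $i$ is $\omega$. The conditional expectation $\mu_i$ of $Z_i$ is the average of $z_i(\omega)$ over all seeds.

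*In every calm round, $\sum_i\mu_i\ge1/4$.* Let the round lead from $\sigma$ to $\sigma'$. Take a seed $\omega$ that it does not disturb, and put $s=|P_\sigma(\omega)|$. By Lemma 2, in every state between $\sigma$ and $\sigma'$ the outcome of $\omega$ is valid and its step costs at least $s/2$.

If $s>B$, then $z_i(\omega)=1$ for the first probe $i$ of the round. Otherwise choose $j\ge1$ with $\beta_j/2<s\le\beta_j$. For each of the $2^j$ probes $i$ of block $j$ we have $z_i(\omega)\ge s/(2B)$. Hence

$$\sum_i z_i(\omega)\ \ge\ \frac{2^j s}{2B}\ >\ \frac{2^j\beta_j}{4B}\ =\ \frac12 .$$

At least half of all seeds are undisturbed, and averaging proves the claim. The claim holds in each individual execution, so we have not conditioned on the round being calm.

*Over the whole phase, $\sum_iZ_i=O(\nu^2)$.* The rounds with a given budget $B=2^b$ are consecutive. All but the last of them end with $C\le B$, so together they contribute at most $1$. The last contributes at most $1+2(b+1)$, because the caps of each block $j\ge1$ sum to $2B$. By Lemma 1(3), $b=O(\nu)$. Summing over $b$ proves the claim.

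For $0\le z\le1$ we have $e^{-z}\le1-z/2$. The conditional expectation of $e^{-Z_i}$ is thus at most $e^{-\mu_i/2}$. The number of probes is bounded, so

$$\mathbb E\,\exp\Big(\sum_i(\mu_i/2-Z_i)\Big)\le1 .$$

By Markov's inequality, $\sum_i\mu_i\le2\sum_iZ_i+2\lambda$ with probability at least $1-e^{-\lambda}$. The two claims now give the lemma. ∎

### 7.3 Parallel Execution of a Round

**Proof of Lemma 5 (Short Chains).** Block $0$ has a single probe. Fix a round with snapshot $\sigma$ and a block $j\ge1$, and condition on all seeds before block $j-1$. Let $\Lambda\ge1$ and $q=\Lambda/2^{j-1}$.

Let $x$ be a possible outcome in $\sigma$ and let $\sigma'$ be a state of the round. Define $d(x,\sigma')$ as the fraction of seeds $\omega$ such that $|P_\sigma(\omega)|\le\beta_j$ and $\mathit{out}_\sigma(\omega)$ is valid in $\sigma'$ and spoils $x$. This fraction does not increase during the round. Call $x$ *exposed* in $\sigma'$ if it is valid and $d(x,\sigma')>q$.

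If $x$ is exposed at the start of block $j$, then it was exposed before every probe of block $j-1$. Since $\beta_{j-1}\ge\beta_j$, each of these probes invalidates an exposed $x$ with conditional probability greater than $q$. So $x$ is exposed at the start of block $j$ with probability at most $e^{-q2^{j-1}}=e^{-\Lambda}$. There are at most $M$ choices of $x$.

Now condition on all seeds before block $j$, and suppose that no outcome is exposed. Fix $m$ positions in block $j$ and reveal their seeds from last to first. Given a live probe, the preceding one is live and spoils it with probability at most $q$. Hence a chain of length $m$ exists with probability at most

$$\binom{2^j}{m}q^{m-1}\ \le\ \frac1q\Big(\frac{2e\Lambda}{m}\Big)^m .$$

For $m=\lceil2e^2\Lambda\rceil$ this is at most $2^je^{-\Lambda}=O(Me^{-\Lambda})$.

The phase has at most $M$ rounds, each with $O(\nu)$ blocks. The total failure probability is $O(M^2\nu e^{-\Lambda})$. This is at most $e^{-\lambda}$ for a suitable $\Lambda=\lambda+O(\nu)$. ∎

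**Proof of Lemma 6 (Execution of a Round).** In this proof, "polylogarithmic" means $O(\nu^{c})$ for an absolute constant $c$.

*Access to the snapshot.* Each index is a balanced tree with subtree sizes, with ties broken by identifier. Each constraint has a flag that records whether it is stored. The goals, closed nodes and fired instances of the phase are kept in arrays of total length $O(C)$. Instances fired in earlier phases are irrelevant, since they contain no goal of this phase.

At the start of the round we list the active goals and sort the fired instances. We discard the closed nodes that contain a deleted constraint, and group the others by parent. For each parent that has a bucket, we compute and sort the ranks of its closed children within the current bucket. This takes $C$ times polylogarithmic work and polylogarithmic span.

The number of present children of a present partial match is now its bucket size minus its number of closed children. Its $i$-th present child is found by binary search among the closed ranks, followed by selection in the index. Goals have only constantly many children. So counting children, selecting a child and recognizing a match all take polylogarithmic time.

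*Random orders.* A uniform seed induces independent uniform orders on the present children of the root and of the partial matches. It therefore suffices to sample prefixes of these orders.

To draw the first $m$ entries of a random permutation of $d$ items, we make two independent recursive calls in parallel. One draws $\lceil m/2\rceil$ entries out of $d$ items. The other draws $\lfloor m/2\rfloor$ entries out of $d-\lceil m/2\rceil$ items. We read the second sequence as ranks among the items not used by the first, by sorting and binary search. This takes $m$ times polylogarithmic work and polylogarithmic span. The same operation extends a prefix that has already been drawn.

*A probe with a finite cap $\beta$.* Draw an active goal $g$ and put $U_1=(g)$. Let $U_{i+1}$ consist of the first $\beta+1$ nodes in the concatenation of the ordered lists of present children of the nodes of $U_i$, or of all of them if there are fewer. A prefix sum over the child counts tells us how much of each list to generate. There are at most $k+1$ levels.

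Each node $v$ among the first $\beta+1$ in the preorder of the present subtree of $g$ is generated. Indeed, its parent is generated by induction. The nodes before $v$ in the concatenation also precede it in preorder, so there are at most $\beta$ of them.

We sort the generated nodes in preorder. The probe finishes exactly if there is a match among the first $\beta$ nodes, or there are at most $\beta$ nodes in all. In that case we obtain $P_\sigma(\omega)$ and the outcome. The work is $\beta$ times polylogarithmic, and the span is polylogarithmic.

The finite caps sum to $2B(b+1)=O(C\nu)$. For the first probe, we try the caps $1,2,4,\dots$ while keeping all random choices already made. This takes $O(\nu)$ attempts, whose caps sum to $O(|P_\sigma(\omega)|)$. That probe is accepted at its full cost, so $|P_\sigma(\omega)|\le C'$.

*Acceptance.* We treat the $O(\nu)$ blocks in turn. Comparing needed resources with those consumed so far identifies the live probes of a block. We then iterate the following rule in parallel. A live probe is decided once all earlier live probes of its block that spoil it are decided. It is accepted exactly if none of these was accepted. This reproduces (Commit).

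An iteration is implemented by sorting the pairs of a resource and a probe, and finding for each resource its earliest undecided consumer and its earliest accepted consumer. A probe that is undecided after $m$ iterations ends a chain of length $m+1$. So $h$ iterations suffice.

*The new state and its cost.* By Lemma 2, the step of an accepted probe $\omega$ enters those nodes of $P_\sigma(\omega)$ that are still present. Such a node $v$ is no longer present exactly if some earlier accepted probe $\omega'$ of the round satisfies one of two conditions:

- its outcome deletes a constraint of $v$;
- $v\in P_\sigma(\omega')$, and $v$ is not a proper ancestor of its outcome.

In the second case, $v$ was either already absent or was closed by that step. By sorting, we find the earliest such probe for each constraint and each node. This gives the exact cost of every accepted step and the nodes that it closes.

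Finally, we record the fired instances, build their bodies, and delete the consumed constraints from the indexes in one batch. All arrays involved have total size $O(C'\nu)$. The stated bounds follow. ∎

### 7.4 The Main Results

**Proof of Theorem 1 (Work and Span).** The scheme executes a run by construction. If the run terminates, its last store is final by Lemma 1(2).

For phase $i$, condition on the earlier phases and apply Lemmas 4 and 5 with $\lambda_i=\ln(4i^2/\delta)$. The probability that either conclusion fails in some phase is at most $\sum_i2e^{-\lambda_i}<\delta$. Suppose that neither fails.

Let phase $i$ belong to $\rho$. Both $i$ and the store size are at most $\mathit{cost}(\rho)$, so $\nu+\lambda_i=O(L)$. By Lemmas 3 and 4, and since $k\ge1$, the phase has $O(L^{k+1})$ rounds. Its chains have length $O(L)$.

Let $C_i$ be the total cost of the phase. By Lemma 6, each of its rounds takes $O(C_iL^{\kappa'+1})$ work and $O(L^{\kappa'+1})$ span. Taking $\kappa'\ge1$, these bounds also cover activation. We sum over the phases of $\rho$, of which there are at most $\mathit{depth}(\rho)+1$ by Lemma 1(4). This gives the theorem with $\kappa=\kappa'+2$. ∎

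**Proof of Corollary 1 (Parallel Time).** By Lemma 1 and the remark after it, every run has cost at most $W$ and depth at most $D$. Apply Theorem 1. The scheme consists of parallel operations on arrays and balanced trees, for which processors can be allocated by prefix sums. Brent's scheduling principle then gives the time bound. ∎

**Proof of Theorem 2 (Average Search Cost).** Consider a phase with $a$ goals, conditioned on the earlier phases. Here $n\le F$. By Lemmas 3 and 4 with $\lambda=\ln M$, there is an $R=O(\log^{k+1}F)$ such that the phase has more than $R$ rounds with probability at most $1/M$. By Lemma 1(3), the rounds after the first $R$ add $O(1)$ to the expected cost.

Let $b^*=O(\log F)$ be an upper bound on $b+1$, and put $K=4b^*R$. Call a probe *long* if $|P_\sigma(\omega)|>K\ell$ in its snapshot. By Markov's inequality, a probe is long with probability at most $1/K$.

Consider a round that starts with cost $C$. The accepted long probes with finite caps have expected total cost at most $2Bb^*/K\le C/R$. The first probe has expected cost at most $\ell$ and always makes a step. Every other accepted probe costs at most $K\ell$.

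Let $C^{(t)}$ be the cost after $t$ rounds and $s_t$ the number of steps in round $t$. Once the phase has ended, let $C^{(t)}$ stay constant and $s_t=0$. Then

$$\mathbb E\,C^{(t)}\le(1+1/R)\,\mathbb E\,C^{(t-1)}+(K+1)\,\ell\;\mathbb E\,s_t .$$

Since $C^{(0)}=a$, we obtain

$$\mathbb E\,C^{(R)}\le e\Big(a+(K+1)\,\ell\sum_t\mathbb E\,s_t\Big).$$

Summing over the phases gives expected cost $O(K\ell F)=O(\ell F\log^{k+2}F)$.

Whatever seeds are drawn, a phase has at most $M$ rounds and its chains have length $O(M)$. By Lemma 6, the work is therefore always bounded by a polynomial in $F$. Apply Theorem 1 with $1/\delta$ equal to this polynomial. Then $L=O(\log F)$, and the failure event adds $O(1)$ to the expected work. ∎

### 7.5 Limits

**Proof of Proposition 1 (Simulation of PRAMs).** Add idle processors until $p$ is a power of two, and number the processors $p,\dots,2p-1$. The constraint $\mathit{Proc}(i,a,r)$ says that processor $i$ has registers $r$ and next accesses cell $a$. Let $a',r',v'$ be its next address, its new registers and the new cell content, computed from $i,a,r$ and the old content $v$. Use the rules

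$$\begin{aligned}
\mathit{Go}(i),\mathit{Proc}(i,a,r),\mathit{Mem}(a,v)&\iff \mathit{running}(r)\mid \mathit{Proc}(i,a',r'),\mathit{Mem}(a,v'),\mathit{Up}(i)\\
\mathit{Up}(i),\mathit{Up}(j)&\iff i\text{ even}\wedge j=i+1\mid \mathit{Up}(i/2)\\
\mathit{Up}(1)&\iff \mathit{Go}(1)\\
\mathit{Go}(i)&\iff i<p\mid \mathit{Go}(2i),\mathit{Go}(2i+1).
\end{aligned}$$

The initial goals are the processors, the memory cells and $\mathit{Go}(1)$.

A new $\mathit{Go}(1)$ appears only after every processor has moved exactly once. The moves of one PRAM step access distinct cells, so their order is irrelevant. Each PRAM step creates $O(p)$ constraints and adds $O(\log p)$ to the depth.

Index every predicate by its first argument, and index $\mathit{Proc}$ also by address. In the first rule, let $\mathit{Go}$ and $\mathit{Mem}$ look up $\mathit{Proc}$ first. At most two stored $\mathit{Proc}$ constraints share an address: one for the current PRAM step and one for the next. All buckets therefore have constant size, and every step of a run costs $O(1)$. Each step deletes or drops its goal, so the total cost is $O(pt+m)$. ∎

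**Proof of Proposition 2 (Prescribed Strategies).** Given a graph on $1,\dots,n$, the *lexicographically first maximal independent set* $I$ contains a vertex exactly if it contains none of its smaller neighbours. Deciding membership in $I$ is P-complete (Cook 1985, stated there for cliques in the complement graph). Represent the edges by constraints $\mathit{Edge}(x,y)$ with $x<y$.

(1) Use the rule

$$\mathit{Edge}(x,y),V(x)\ \backslash\ V(y)\iff\mathit{True}.$$

The goal lists the edges and then $V(1),\dots,V(n)$. The refined semantics finishes with each constraint before it activates the next. So $V(y)$ is deleted exactly if a smaller neighbour has survived, and later vertices cannot delete it. The survivors are the vertices of $I$. The depth is at most $1$.

(2) Use the following rules, where $1$ is the highest priority:

$$\begin{aligned}
1&::\ \mathit{Go},V(x)\Longrightarrow \mathit{Try}(x)\\
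1&::\ \mathit{Try}(x)\ \backslash\ \mathit{Try}(y)\iff x<y\mid\mathit{True}\\
1&::\ \mathit{In}(x),\mathit{Edge}(x,y)\ \backslash\ V(y)\iff\mathit{True}\\
2&::\ \mathit{Go},\mathit{Try}(x),V(x)\iff \mathit{In}(x)\\
3&::\ \mathit{Tick}\iff \mathit{Go}.
\end{aligned}$$

The goal contains the edges, the vertices and $n$ copies of $\mathit{Tick}$. The priority semantics stores all pending goals before each firing, and fires an applicable instance of highest priority.

Suppose that a tick is consumed while some $V$ constraints remain. By induction, no other $\mathit{Go}$ and no $\mathit{Try}$ is stored at that moment. The first two rules leave exactly one $\mathit{Try}(x)$, for the least remaining vertex $x$. The fourth rule consumes it together with $\mathit{Go}$ and $V(x)$, and produces $\mathit{In}(x)$. The third rule then deletes the remaining neighbours of $x$. Only then can the next tick be consumed.

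Hence every final store contains $\mathit{In}(x)$ exactly for $x\in I$. The constraints $\mathit{Go}$, $\mathit{Try}$ and $\mathit{In}$ have depths $1$, $2$ and $3$, so no firing has depth above $4$.

Both programs make $O(n^2)$ firings on stores of size $O(n^2)$, so their cost is polynomial. ∎
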